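# On the margins of Pair-Copula Bayesian Networks: a trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrals that appear in a pair-copula Bayesian network (PCBN) are margins of the network. They can be avoided by restricting the graph or by using only Gaussian pair-copulas. We ask whether another family can take the place of the Gaussian one.

Let $\mathcal F$ be a set of bivariate copulas with positive densities that contains the independence copula and is closed under transposition. We assume a non-degeneracy condition, which is necessary, and classical regularity of one member. We prove that the margins of simplified PCBNs with pair-copulas in $\mathcal F$, over graphs of all sizes, have only three possible closures in total variation. Among copulas with a density, these are the Gaussian copulas, the radially symmetric copulas and all copulas. Hence, unless $\mathcal F$ is Gaussian, no continuous family with a compact parameter set contains the required integrals. Independence and one fixed Clayton copula with positive dependence already approximate every copula density. If Gaussian pair-copulas are also allowed, this approximation can be achieved by integration-free PCBNs.

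# 1 Introduction

A **Bayesian network** describes a random vector by a directed acyclic graph (DAG) and one conditional distribution for each node. In a **pair-copula Bayesian network** ([11], [2], [1]) these distributions are assembled from bivariate copulas, one for each arc. Any choice of copulas gives a valid model, but not always one that is easy to evaluate.

For example, let the rainfall $U_1$ drive the discharges $U_2$ and $U_3$ of two rivers, which determine the water level $U_4$ at their confluence. The joint density involves the conditional distribution function

$$u_{3|2}=\int_0^1\int_0^{u_3}c_{12}(z,u_2)\,c_{13}(z,t)\,dt\,dz. \tag{1.1}$$

If $c_{12}$ and $c_{13}$ are Gaussian, then (1.1) comes from another Gaussian copula. In general it must be computed numerically.

Two remedies are known. The first restricts the graph. Horsman [7] and Derumigny, Horsman and Kurowicka [5] proved that the copulas can be assigned so that the density is computed by recursions without integrals exactly when the DAG has no active cycles and no interfering v-structures. The resulting PCBNs are called **restricted**. The second remedy keeps all graphs and allows only Gaussian copulas ([6]), which excludes asymmetry and tail dependence.

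A non-Gaussian family that is reproduced by all the integrals would avoid both losses. There are reasons to hope for one. The Farlie–Gumbel–Morgenstern family is reproduced by (1.1). The multivariate Student and Clayton families are closed under margins, and they are simplified pair-copula constructions with linked parameters ([15]). This leads to the first goal.

**Goal 1.** Determine which distributions can be approximated by margins of PCBNs with pair-copulas from a given set.

Under the assumptions listed in the abstract, Theorem 3.2 shows that there are only three answers. For instance, allow independence and one further copula $C$ with positive Kendall's $\tau$, however small. If $C$ is Gaussian, we obtain the Gaussian copulas. If $C$ is a Frank or Student copula, we obtain all radially symmetric copulas. If $C$ is a Clayton, Gumbel or Joe copula, we obtain all copulas. The approximation holds in every dimension, and in total variation when the target has a density.

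**Goal 2.** Decide whether the restriction on the graph can be exchanged for a non-Gaussian restriction on the copulas.

Under the same assumptions, Corollary 3.4 shows that the required conditional margins fit into a compactly parametrized family only in the Gaussian case.

**Goal 3.** Obtain the same approximation power within the restricted PCBNs.

Theorem 5.1 achieves this for the Gaussian family together with one copula satisfying an explicit condition. The condition covers the Clayton, Gumbel, Joe and Frank copulas above.

Earlier work has mostly studied pair-copula constructions in which every variable is observed. Stöber, Joe and Czado [15] identified the Archimedean copulas and normal scale mixtures that are simplified. Mroz, Fuchs and Trutschnig [13] showed that three-dimensional simplified copulas are nowhere dense in total variation, even with arbitrary pair-copulas. Our results show that unobserved nodes reverse this conclusion. Radial symmetry is a known obstruction for mixtures of elliptical copulas ([10]). We know of no earlier classification of the margins generated by a set of pair-copulas.

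Several ideas are borrowed. Lemma 4.2 adapts the posterior matching scheme of [14]. Section 5 uses a product formula in the style of Chernoff [4] and the approximation of permutations of cells by flows ([3]). It is analogous to the universality argument of Lloyd and Braunstein [12] for continuous-variable quantum gates.

Section 2 contains the preliminaries. The classification is stated in Section 3 and proved in Section 4. Section 5 treats restricted PCBNs, and Appendix A checks the assumptions for standard families.

# 2 Preliminaries

We identify a copula with its probability measure. It is **radially symmetric** if it is invariant under $\mathbf u\mapsto\mathbf 1-\mathbf u$. We write $\Pi$ for the independence copula, $C^t$ for the transpose of $C$, and $\Phi,\varphi$ for the standard normal distribution function and density. A random variable is called continuous if its distribution function is continuous.

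## 2.1. Pair-copula Bayesian networks

Throughout, $\mathcal F$ is a set of bivariate copulas with positive densities such that $\Pi\in\mathcal F$ and $C^t\in\mathcal F$ whenever $C\in\mathcal F$. We choose versions of the densities that are positive everywhere and whose sections all integrate to one. The **h-function**

$$h_C(t\mid z)=\int_0^t c(z,s)\,ds$$

is then an increasing bijection of $[0,1]$. Its inverse is denoted by $q_C(\cdot\mid z)$.

**Definition 2.1** ($\mathcal F$-network)**.** An ***$\mathcal F$-network*** consists of a DAG, an order on the parents of each node, and a copula $C_{wv}\in\mathcal F$ for each arc $w\to v$. If $v$ has ordered parents $w_1,\dots,w_k$, its conditional distribution function given the earlier nodes is $u_{v|w_1\dots w_k}$, where $u_{v|\emptyset}=u_v$ and

$$u_{v|w_1\dots w_i}=h_{C_{w_iv}}\big(u_{v|w_1\dots w_{i-1}}\,\big|\,u_{w_i|w_1\dots w_{i-1}}\big).$$

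The last argument is a conditional margin of the network formed by the earlier nodes. The set of laws of $(U_{v_1},\dots,U_{v_d})$, over all $\mathcal F$-networks and distinct nodes $v_i$, is denoted by $\mathcal M_d(\mathcal F)$.

This is the usual simplified PCBN with uniform margins. An arc may carry $\Pi$, and adding descendants does not change the law of the existing nodes.

## 2.2. Conditional ranks

Suppose that the conditional distribution function of $W$ given a vector $S$ is almost surely continuous. Its value at $W$ is the **conditional rank** $F(W\mid S)$. This variable is uniform and independent of $S$.

**Lemma 2.2.**

(i) Let $\rho$ and $\rho'$ be the conditional distribution functions of $W$ given $S$ and of $W'$ given $S'$. Then $\mathbb E\sup_t|\rho(t\mid S)-\rho'(t\mid S)|$ is at most twice the total variation distance between $(S,W)$ and $(S',W')$.

(ii) If $S_n\to S$ in probability and $g(S)$ is integrable, then $\mathbb E[g(S)\mid S_n]\to g(S)$ in $L^1$.

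(iii) Let $F_n$ and $F$ be random distribution functions, with $F$ almost surely continuous. If $F_n(t)\to F(t)$ for every $t$ and $W_n\to W$, both in probability, then $F_n(W_n)\to F(W)$ in probability.

*Proof.* For (i), compare both joint laws with the law that has the margin of $S$ and the kernel $\rho'$. Statement (ii) is clear for bounded continuous $g$, and extends because conditional expectation is a contraction. For (iii), pass to a subsequence along which $W_n$ and the $F_n(t)$, $t\in\mathbb Q$, converge almost surely. Then $F_n\to F$ uniformly by Pólya's theorem. □

## 2.3. Hermite polynomials

We use the following facts from [8]. Let $\mathrm{He}_k$ be the monic Hermite polynomials. The square-integrable functions of independent standard normal variables are the orthogonal sum of the Wiener chaoses $\mathcal H_k$, $k\ge0$. The space $\mathcal H_k$ is the closed span of the $\mathrm{He}_k(G)$, where $G$ ranges over the linear combinations of variance one. The odd functions form the sum of the odd chaoses.

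**Lemma 2.3.**

(i) Let $(x_j)$ be bounded in a Hilbert space. A closed subspace containing $\sum_j\rho^jx_j$ for all $\rho\in(0,1)$ contains every $x_j$.

(ii) Let $\mathcal A\ni1$ be an algebra of polynomials in one variable that is spanned by Hermite polynomials. Then $\mathcal A$ consists of the constants, the even polynomials, or all polynomials.

*Proof.* For (i), take the inner product with a vector orthogonal to the subspace. The resulting power series vanishes, and so do its coefficients.

For (ii), let $\mathrm{He}_j\in\mathcal A$ with $j\ge1$. The expansion $\mathrm{He}_j^2=\sum_i i!\binom ji^2\mathrm{He}_{2j-2i}$ contains $\mathrm{He}_2$, so $x^2\in\mathcal A$. If $j$ is odd, then $x^{j-1}\mathrm{He}_j\in\mathcal A$. Its coefficient on $\mathrm{He}_1$ is $j!$, so $x\in\mathcal A$. □

# 3 Margins of a PCBN

**Assumption 3.1.**

(A1) For every $t\in(0,1)$ there is a $C\in\mathcal F$ such that $h_C(t\mid\cdot)$ is not almost everywhere constant.

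(A2) There is a $C\in\mathcal F$ such that the densities $c(u,\cdot)$, $0<u<1$, define distinct laws, and $u\mapsto\sqrt{c(u,\cdot)}\in L^2(0,1)$ has a nonzero derivative at almost every $u$.

Condition (A2) asks that one member define an identifiable model with finite positive Fisher information. Both conditions hold as soon as $\mathcal F$ contains a Gaussian or Student copula with nonzero correlation, or a Clayton, Gumbel, Joe or Frank copula with $\tau>0$ (Appendix A.1). The other members need no smoothness.

**Theorem 3.2.** Let $\mathcal F$ satisfy Assumption 3.1 and let $d\ge2$. The closure of $\mathcal M_d(\mathcal F)$ in total variation is the set of

(i) all $d$-dimensional Gaussian copulas with a density, if every member of $\mathcal F$ is Gaussian;

(ii) all $d$-dimensional radially symmetric copulas with a density, if every member is radially symmetric and some member is not Gaussian;

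(iii) all $d$-dimensional copulas with a density, if some member is not radially symmetric.

**Remark 3.3.** Condition (A1) is necessary. If it fails at $t$, then $h_C(t\mid\cdot)=t$ almost everywhere for all $C\in\mathcal F$. The event $\{U_v\le t\}$ is then independent of all earlier nodes. Every bivariate margin therefore has the value $t^2$ at $(t,t)$, and none of the three conclusions holds.

We call a family of bivariate copulas **compactly parametrized** if its h-functions, as elements of $L^1([0,1]^2)$, lie in a continuous image of a compact parameter set. Examples are the Gaussian family with $\rho\in[-1,1]$ and the Clayton family with $\theta\in[0,\infty]$. Finite unions, and mixtures with a bounded number of components, preserve this property.

**Corollary 3.4.** Under Assumption 3.1, the conditional margins $u_{w|z}$ occurring in the densities of $\mathcal F$-networks all belong to one compactly parametrized family if and only if every member of $\mathcal F$ is Gaussian. In particular, if $\mathcal F$ is compactly parametrized and $\mathcal M_2(\mathcal F)\subseteq\mathcal F$, then all its members are Gaussian.

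*Proof.* Adding a common child of two nodes $z,w$ makes $u_{w|z}$ appear in the density. So the margins in question are the h-functions of $\mathcal M_2(\mathcal F)$. In case (i) they are Gaussian.

In the other two cases their $L^1$-closure contains the h-functions of the radially symmetric densities $1+\cos(2\pi nz)\cos(2\pi t)$, $n\ge1$. Since $\int_0^1|\cos 2\pi nz-\cos2\pi n'z|\,dz\ge\frac12$ for $n\ne n'$, these h-functions are uniformly separated. Hence the closure is not compact. □

# 4 Proof of Theorem 3.2

The inclusions of the closure in the stated sets follow by induction over the nodes. With Gaussian pair-copulas, the recursion in Definition 2.1 is linear in normal scores. With radially symmetric pair-copulas, we have $h_C(1-t\mid1-z)=1-h_C(t\mid z)$, so each new node preserves radial symmetry. The three sets are closed in total variation. It remains to prove the reverse inclusions.

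**Definition 4.1** (Attainable vector)**.** A vector of $d$ continuous random variables is ***attainable*** if its copula is a weak limit of members of $\mathcal M_d(\mathcal F)$. A set of variables is attainable if all its finite subsets are.

Attainability is preserved by subvectors, by strictly increasing transformations of the coordinates, and by limits in distribution with continuous coordinates. We prove four properties, each in its own subsection.

**P1.** Conditional ranks can be appended to an attainable vector.

**P2.** Gaussian vectors are attainable.

**P3.** There is a linear space whose continuous members are jointly attainable and which is stable under conditional expectations.

**P4.** The smallest such space has one of three forms, corresponding to the three cases of the theorem.

## 4.1. Appending conditional ranks (P1)

A conditional rank enters a PCBN only as an argument of a pair-copula. The next lemma turns it, up to a small error, into a node.

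**Lemma 4.2.** There are positive copula densities $p_m$, $m\ge1$, such that $\iint|r-y|\,p_m(r,y)\,dr\,dy\to0$ and the following holds. Let $\mathbf U$ be the vector of an $\mathcal F$-network, let $K$ be a set of nodes, let $w\notin K$ be a node, and put $R=F(U_w\mid\mathbf U_K)$.

(i) The network extends to an $\mathcal F$-network containing a variable $Y$ with conditional density $p_m(R,\cdot)$ given $\mathbf U$.

(ii) If $K=\{s\}$ and $C\in\mathcal F$, it extends so that $h_C(Y\mid U_s)$ has this conditional density.

*Proof.* The functions $\sigma_C(t)=\int(h_C(t\mid z)-t)^2dz$ are continuous. By (A1), countably many of the open sets $\{\sigma_C>0\}$ cover $(0,1)$. Let $B_1,B_2,\dots$ list the corresponding copulas, each infinitely often, and let $b_j$ be their densities. For independent uniform $Z_1,Z_2,\dots$, define random distribution functions by

$$\Lambda_0(t)=t,\qquad \Lambda_j(t)=h_{B_j}(\Lambda_{j-1}(t)\mid Z_j).$$

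Their densities are $\Lambda_m'(t)=\prod_{j\le m}b_j(Z_j,\Lambda_{j-1}(t))$. Put $p_m(r,y)=\mathbb E[\Lambda'_m(r)\Lambda_m'(y)]$, which is a positive copula density.

For fixed $t$, the sequence $\Lambda_j(t)$ is a bounded martingale. The variances $\mathbb E\,\sigma_{B_j}(\Lambda_{j-1}(t))$ of its increments tend to zero. Its limit is therefore almost surely a zero of every $\sigma_{B_j}$, and lies in $\{0,1\}$. Consequently,

$$\iint|r-y|\,p_m(r,y)\,dr\,dy=2\int_0^1\mathbb E\big[\Lambda_m(t)(1-\Lambda_m(t))\big]dt\longrightarrow0.$$

Now add nodes $z_1,\dots,z_m$ to the network. The ordered parents of $z_j$ are $K,z_1,\dots,z_{j-1},w$. The last arc carries $B_j^t$ and the others carry $\Pi$. Write $Z_j$ for the new variables and $R_j=F(U_w\mid\mathbf U_K,Z_1,\dots,Z_j)$.

Given all earlier nodes, $Z_j$ has density $b_j(\cdot,R_{j-1})$. Hence $(Z_j,R_{j-1})$ has law $B_j$ and is independent of $(\mathbf U_K,Z_1,\dots,Z_{j-1})$. By induction, $R_j=\Lambda_j(R)$, and the $Z_j$ are uniform and independent of each other and of $\mathbf U_K$. Their joint conditional density given $\mathbf U$ is $\Lambda_m'(R)$.

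For (i), add a node with parents $z_1,\dots,z_m$ and copulas $B_1,\dots,B_m$. Since the parents are independent, its conditional distribution function is $\Lambda_m$. Integrating out the $Z_j$ gives $p_m(R,\cdot)$. For (ii), use the parents $s,z_1,\dots,z_m$ and copulas $C,B_1,\dots,B_m$. The conditional distribution function is then $\Lambda_m(h_C(\cdot\mid U_s))$. □

**Lemma 4.3.** Let $p_m$ be any copula densities with $\iint|r-y|p_m\to0$. For a vector $X$ with uniform margins, obtain $X^{[m]}$ by drawing its coordinates conditionally independently from $p_m(X_i,\cdot)$.

(i) If $X_n\to X$ in distribution, all with uniform margins, then $(X_n,X_n^{[m]})\to(X,X^{[m]})$ in distribution and $X_n^{[m]}\to X^{[m]}$ in total variation.

(ii) As $m\to\infty$, we have $X^{[m]}\to X$ in probability. If $X$ has a density, the laws converge in total variation.

*Proof.* For (i), replace $p_m(r,\cdot)$ by its average $\tilde p$ over $r$ in the cells of a fine partition into intervals. Since the margins are uniform, this changes each joint law by at most $d\|p_m-\tilde p\|_1$, which can be made arbitrarily small. For $\tilde p$ both claims hold because the cell boundaries have probability zero.

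The first claim in (ii) is immediate. It implies that the $L^1$-contractions sending the density of $X$ to that of $X^{[m]}$ converge to the identity on continuous functions. Hence they do so on all of $L^1$. □

**Proposition 4.4.** Let $X$ be attainable.

(i) If $X_w$ has an almost surely continuous conditional distribution given $X_K$, then $(X,F(X_w\mid X_K))$ is attainable.

(ii) If $X_s$ and $X_w$ are independent and uniform and $C\in\mathcal F$, then $(X,q_C(X_w\mid X_s))$ is attainable.

(iii) If the copula of $X$ has a density, it is a total variation limit of members of $\mathcal M_d(\mathcal F)$.

*Proof.* We may assume that $X$ has uniform margins. Let $X_n\to X$ in distribution, where the $X_n$ are margins of $\mathcal F$-networks. Use the densities of Lemma 4.2, fix $m$, and write $Y_n=X_n^{[m]}$ and $Y=X^{[m]}$. By Lemma 4.2(i) with $K=\emptyset$, each $(X_n,Y_n)$ is a margin of an $\mathcal F$-network. Statement (iii) now follows from Lemma 4.3.

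In case (ii) put $K=\{s\}$. Let $\rho_n(y)$ and $\rho(y)$ be the conditional ranks of coordinate $w$ given the coordinates $K$, under the laws of $Y_n$ and $Y$. Put $g_n=\rho_n$ in case (i) and $g_n(y)=q_C(\rho_n(y)\mid y_s)$ in case (ii). Define $g$ from $\rho$ in the same way. By Lemma 4.2 and the continuity of $q_C(\cdot\mid z)$, the vector $(X_n,g_n(Y_n))$ is attainable.

Lemmas 4.3(i) and 2.2(i) give $\mathbb E|g_n(Y_n)-g(Y_n)|\to0$. Approximate $g$ by a bounded continuous function in $L^1$ of the law of $Y$. By total variation convergence, the approximation is also good for $Y_n$. It follows that $(X_n,g_n(Y_n))\to(X,g(Y))$ in distribution, so the limit is attainable.

Finally let $m\to\infty$. In case (ii), $g(Y)=q_C(Y_w\mid Y_s)$. The pair $(Y_s,Y_w)$ has the same law as $(X_s,X_w)$ and converges to it in probability, so Lusin's theorem gives the claim.

In case (i), fix $t$. The variable $\mathbb P(Y_w\le t\mid Y_K)$ differs by $o(1)$ in $L^1$ from

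$$\mathbb P(X_w\le t\mid Y_K)=\mathbb E\big[\mathbb P(X_w\le t\mid X_K)\,\big|\,Y_K\big].$$

By Lemma 2.2(ii) this tends to $\mathbb P(X_w\le t\mid X_K)$. Lemma 2.2(iii) then gives $g(Y)\to F(X_w\mid X_K)$ in probability. □

## 4.2. Gaussian vectors (P2)

The set $\mathcal F$ need not contain a dependent Gaussian copula. Gaussian vectors arise instead from the asymptotic normality of posterior distributions.

**Proposition 4.5.** Every Gaussian vector with non-constant coordinates is attainable.

*Proof.* Take a root $U$ with children $Z_1,Z_2,\dots$, and put the copula from (A2) on every arc. Then $F(U\mid Z_1,\dots,Z_n)$ is the posterior distribution function, evaluated at the true parameter, in the model $c(u,\cdot)$ with a uniform prior.

Fix a point $u$ at which $\sqrt{c(u,\cdot)}$ has a nonzero derivative $\frac12\ell\sqrt{c(u,\cdot)}$. Under $c(u,\cdot)$ the score $\ell$ has mean zero and variance $J\in(0,\infty)$. We use two classical results.

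- By Doob's theorem [16, Theorem 10.10], the posterior in an identifiable Euclidean model is consistent at almost every parameter. We take $u$ to be such a parameter.
- The Bernstein–von Mises theorem [16, Theorem 10.1] assumes differentiability in quadratic mean at $u$ with $J>0$, a prior density that is continuous and positive at $u$, and uniformly consistent tests against $\{|\theta-u|\ge\varepsilon\}$ for every $\varepsilon>0$. It states that the total variation distance between the posterior law of $\sqrt n(\theta-u)$ and $N(J^{-1}n^{-1/2}\sum_j\ell(Z_j),J^{-1})$ tends to zero in probability.

The tests exist locally. Indeed, $\beta(\theta)=\int\operatorname{sign}(\ell(z))\,c(\theta,z)\,dz$ has derivative $\int|\ell(z)|\,c(u,z)\,dz>0$ at $u$. So $|\beta(\theta)-\beta(u)|\ge a|\theta-u|$, with $a>0$, on an interval $\Theta$ around $u$. By Chebyshev's inequality, the sample mean of $\operatorname{sign}\ell(Z_j)$ provides the tests on $\Theta$. The posterior mass of $\Theta$ tends to one, so given $U=u$,

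$$F(U\mid Z_1,\dots,Z_n)=\Phi\Big(-(nJ)^{-1/2}\sum_{j\le n}\ell(Z_j)\Big)+o_P(1).$$

Now take $k$ disjoint blocks of $n$ children, and append the conditional rank of $U$ given each nonempty union of blocks. By the central limit theorem these ranks have a joint limit, which does not depend on $u$. By Proposition 4.4(i), the set of all nonempty subset sums of independent standard normal variables $N_1,\dots,N_k$ is therefore attainable.

To obtain other coefficients, index these variables as $N_{l,i}$ with $l\le d$ and $i\le2r$. Condition on all sums $N_{l,i}+N_{l,i+1}$. The regression residual of $N_{l,i}$ is $(-1)^i\xi_l$, where the variables $\xi_l=(2r)^{-1}\sum_i(-1)^iN_{l,i}$ are independent. Every nonzero combination $\sum_la_l\xi_l$ with integers $|a_l|\le r$ is thus the residual of a subset sum. It is an increasing function of the conditional rank of that sum, so all these combinations are jointly attainable. Rescaling and letting $r\to\infty$ completes the proof. □

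## 4.3. Conditional expectations (P3)

Let $G_1,G_2,\dots$ be independent standard normal variables, and let $H$ be the space of their finite linear combinations. In the rest of Section 4, every variable is a function of finitely many $G_i$. Limits and closures are taken within this class.

By Proposition 4.5 and Zorn's lemma, there is a maximal attainable set $\mathcal X\supseteq H\setminus\{0\}$. By maximality, $\mathcal X$ is closed under the operations of Proposition 4.4(i,ii), under strictly increasing transformations, and under continuous limits in probability.

Call a linear space of centred square-integrable variables **good** if it contains $H$ and all its continuous members lie in $\mathcal X$. Let $L^*$ be a maximal good space. It is closed in $L^2$. Indeed, if $O_n\in L^*$ and $O_n\to O$, choose a coordinate $N_n$ on which $O_n$ does not depend. Then $O_n+N_n/n\in\mathcal X$ also tends to $O$, so the closure of $L^*$ is good.

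The next lemma is the central step. Two successive conditional ranks recover the first-order term of a small perturbation, and this term is a conditional expectation.

**Lemma 4.6.** If $O\in L^*$ and $S$ is a vector of members of $\mathcal X$, then $\mathbb E[O\mid S]\in L^*$.

*Proof.* Put $M=\mathbb E[O\mid S]$. We show that $L^*+\mathbb RM$ is good. After rescaling $O$, it suffices to prove that every continuous variable $T=O'+M$ with $O'\in L^*$ lies in $\mathcal X$.

Choose two coordinates $N,N'$ on which $(O,O',S)$ does not depend. For $\varepsilon>0$ define

$$A_\varepsilon=N-\varepsilon O,\qquad D_\varepsilon=A_\varepsilon-\varepsilon O'-\varepsilon^2N'.$$

Both are continuous members of $L^*$, so they lie in $\mathcal X$. If $\kappa$ is the conditional law of $O$ given $S$, then

$$F(A_\varepsilon\mid S)=\int\Phi(A_\varepsilon+\varepsilon o)\,\kappa(do).$$

Hence $Y_\varepsilon=\Phi^{-1}(F(A_\varepsilon\mid S))$ lies in $\mathcal X$. Since $\Phi$ is Lipschitz, dominated convergence gives $(\Phi(Y_\varepsilon)-\Phi(A_\varepsilon))/\varepsilon\to\varphi(N)M$ almost surely. By the mean value theorem,

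$$T_\varepsilon:=\frac{Y_\varepsilon-D_\varepsilon}{\varepsilon}\longrightarrow M+O'=T\quad\text{almost surely.}$$

The pair $(Y_\varepsilon,D_\varepsilon)$ has a density, because $Y_\varepsilon$ is normal and $N'$ is independent of all other terms. Therefore $F(T_\varepsilon\mid D_\varepsilon)=F(Y_\varepsilon\mid D_\varepsilon)$ lies in $\mathcal X$.

Given $(O,O',S)$, the variable $D_\varepsilon$ is normal, with mean tending to zero and variance tending to one. So the law of $(T,D_\varepsilon)$ tends in total variation to a product law. By Lemma 2.2(i), $\mathbb P(T\le t\mid D_\varepsilon)\to F_T(t)$ in $L^1$. Since $T$ is continuous, the same holds with $T_\varepsilon$ in place of $T$. Lemma 2.2(iii) now gives $F(T_\varepsilon\mid D_\varepsilon)\to F_T(T)$ in probability.

Thus $F_T(T)\in\mathcal X$. Replacing $F_T(T)$ by $T$ changes no copula, so $T\in\mathcal X$. □

## 4.4. The three cases (P4)

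For $C\in\mathcal F$ put

$$v_C(x,y)=\Phi^{-1}\big(q_C(\Phi(y)\mid\Phi(x))\big),$$

and let $y_C(x,\cdot)$ be the inverse of the increasing function $v_C(x,\cdot)$. If $G,G'\in H$ are orthonormal, then $(G,v_C(G,G'))$ has copula $C$. Moreover, $v_C(G,G')\in\mathcal X$ by Proposition 4.4(ii).

Let $L$ be the smallest closed linear space that contains $H$ and has the following property. If $O\in L$, and each coordinate of $S$ is either a continuous member of $L$ or one of these variables $v_C(G,G')$, then $\mathbb E[O\mid S]\in L$. By Lemma 4.6 we have $L\subseteq L^*$, so $L$ is good. By minimality, $L$ is invariant under orthogonal transformations of finitely many coordinates.

**Lemma 4.7.** The space $L$ equals $H$, the space of all odd square-integrable variables, or the space of all centred square-integrable variables.

*Proof.* Suppose that $O\in L$ has a nonzero component in $\mathcal H_k$. Then for some $G\in H$ of variance one,

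$$f(G):=\mathbb E[O\mid G]=\sum_ja_j\mathrm{He}_j(G)\in L,\qquad a_k\ne0.$$

Let $G'\in H$ be standard normal and independent of $G$. By invariance, $f(\rho G+\sqrt{1-\rho^2}\,G')\in L$. Conditioning on $G$ gives $\sum_j\rho^ja_j\mathrm{He}_j(G)\in L$, so $\mathrm{He}_k(G)\in L$ by Lemma 2.3(i). By invariance this holds for every $G\in H$ of variance one. Thus $L$ consists of the variables in $\bigoplus_{k\in\mathcal I}\mathcal H_k$, for a set $\mathcal I\ni1$ of positive integers.

Let $\mathcal A$ be the space of polynomials $p$ with $G_1p(G_2)\in L$. It is spanned by the $\mathrm{He}_j$ with $j+1\in\mathcal I$. Take $p\in\mathcal A$, write $p=p(G_2)$, and put $S=G_3+tG_1p$. This is a continuous member of $L$. Therefore $L$ contains

$$\mathbb E[G_1\mid S,G_2]=\frac{tp\,S}{1+t^2p^2}\qquad\text{and}\qquad\mathbb E\Big[\frac{tp\,S}{1+t^2p^2}\,\Big|\,G_1,G_2\Big]=\frac{t^2p^2\,G_1}{1+t^2p^2}.$$

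Dividing by $t^2$ and letting $t\to0$ gives $p^2\in\mathcal A$. A linear space closed under squaring is an algebra, so Lemma 2.3(ii) applies. □

**Lemma 4.8.** If $L=H$, every $C\in\mathcal F$ is Gaussian. If $L$ is the space of odd variables, every $C\in\mathcal F$ is radially symmetric.

*Proof.* Put $V=v_C(G_1,G_2)$. The pair $(G_1,V)$ has a positive density, and $G_2=y_C(G_1,V)$.

**Case 1:** $L=H$. Then $g(V):=\mathbb E[G_2\mid V]=aG_1+bG_2$ for constants $a,b$. Since $V$ is strictly increasing in $G_2$, we have $\mathbb E[Vg(V)]=\mathbb E[VG_2]>0$. Hence $b=\mathbb E[G_2g(V)]=\mathbb E[g(V)^2]>0$.

Now $g(v)=ax+b\,y_C(x,v)$ for almost every $(x,v)$. Fixing $x$ shows that $g$ agrees almost everywhere with a strictly increasing function. So $C$ is the copula of $(G_1,aG_1+bG_2)$.

**Case 2:** $L$ is the space of odd variables. On functions of $(G_1,G_2)$, the projection $\mathbb E[\,\cdot\mid V]$ preserves the odd functions. Being self-adjoint, it also preserves the even functions. It therefore commutes with the substitution $(G_1,G_2)\mapsto(-G_1,-G_2)$. Applying this to $V$ gives $v_C(-G_1,-G_2)=g(V)$ for some function $g$.

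Thus $g(v)=v_C(-x,-y_C(x,v))$ for almost every $(x,v)$, so $g$ agrees almost everywhere with a strictly decreasing function. As $g(V)$ is standard normal, $g(V)=-V$. Hence $(-G_1,-V)$ has the law of $(G_1,V)$. □

*Proof of Theorem 3.2.* By Proposition 4.4(iii), it suffices to show that each target copula is attainable. Case (i) is Proposition 4.5. In the other cases, write the target as the law of $f(|G_1|)$ for a Borel map $f$ into $[0,1]^d$.

In case (iii), Lemmas 4.7 and 4.8 show that $L$ contains all centred square-integrable variables. The coordinates of $f(|G_1|)-\frac12\mathbf 1$ are continuous members of $L$, so they lie in $\mathcal X$.

In case (ii), the same lemmas show that $L$ contains all odd square-integrable variables. We then use $\operatorname{sign}(G_1)\big(f(|G_1|)-\frac12\mathbf 1\big)$, which has the target copula by radial symmetry. □

# 5 On the margins of restricted PCBNs

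The networks of Section 4 use conditional margins that require integration. We now show how to avoid them when Gaussian pair-copulas are available. For a copula $C$ with positive density and independent standard normal $Z,E$, put

$$\mu_C(v)=\mathbb E\big[E\,\big|\,v_C(Z,E)=v\big].$$

This function is linear for Gaussian copulas and odd for radially symmetric ones. Both properties are understood almost everywhere.

**Theorem 5.1.** Let $C$ have a positive density, let $\mathcal F$ consist of $C$, $C^t$ and all Gaussian copulas with $|\rho|<1$, and let $d\ge2$.

(i) If $\mu_C$ is not linear, every $d$-dimensional radially symmetric copula with a density is a total variation limit of margins of restricted $\mathcal F$-networks.

(ii) If $\mu_C$ is not odd, the same holds for every $d$-dimensional copula with a density.

Part (ii) applies to every Clayton, Gumbel or Joe copula with $\tau>0$. Part (i) applies to every Frank copula with $\tau>0$ (Appendix A.2).

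The networks will be D-vines with $d$ leaves attached. A **D-vine** is the complete DAG on $1,\dots,n$ in which node $j+1$ has ordered parents $j,j-1,\dots,1$. A leaf has one parent and no children. Every cycle of length at least four in such a graph has a chord, and interfering v-structures would need a missing arc in the complete part. All required conditional margins are given by the recursion in the proof of Lemma 5.2. These networks are therefore restricted.

## 5.1. D-vines as circuits

For $B\in\mathcal F$ define

$$T_B(z,e)=\big(v,\,h_{B^t}(z\mid v)\big),\qquad v=q_B(e\mid z).$$

This map preserves the uniform law on the square and has inverse $T_{B^t}$. We now pass to normal scores, and write $\gamma_k$ for the standard normal law on $\mathbb R^k$.

A **circuit** on $\mathbb R^k$ is a Markov kernel of the following form. Append independent standard normal coordinates. Apply finitely many orthogonal maps, and maps $T_C^{\pm1}$ on pairs of coordinates. Then drop the appended coordinates.

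Circuits preserve $\gamma_k$ and act as contractions on $L^1(\gamma_k)$. Their strong limits are called **realizable**. Products and strong limits of realizable kernels are realizable.

**Lemma 5.2.** Let $S_1,\dots,S_d$ be realizable maps of $\mathbb R^2$ and let $X\sim\gamma_2$. The copula of the first coordinates of $S_1X,\ S_2S_1X,\ \dots,\ S_d\cdots S_1X$ is a weak limit of margins of D-vines with pair-copulas in $\mathcal F$.

*Proof.* After $j$ nodes of a D-vine, define its state by $R_1=U_j$ and

$$R_i=F(U_{j+1-i}\mid U_j,\dots,U_{j+2-i}),\qquad 2\le i\le j.$$

These variables are independent and uniform. Add node $j+1$ with copulas $B_1,\dots,B_j$, and let $E_i$ be its conditional rank given its first $i$ parents. Then $E_j$ is independent of the state, and $(R_i,E_{i-1})$ has law $B_i$ given the first $i-1$ parents. So the new state $R'$ satisfies

$$T_{B_i}(R_i,E_i)=(E_{i-1},R'_{i+1}),\qquad R_1'=E_0=U_{j+1}.$$

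In other words, a fresh coordinate is appended, and $T_{B_i}$ is applied to positions $(i,i+1)$ for $i=j,\dots,1$.

In normal scores, the Gaussian copula acts by

$$(z,e)\mapsto\big(\rho z+\sqrt{1-\rho^2}\,e,\ \sqrt{1-\rho^2}\,z-\rho e\big).$$

For $\rho=0$ this is a swap. Allow $\rho=\pm1$ for the moment, and let all unmentioned copulas be $\Pi$. One new node can then perform any of the following operations.

- With $\Pi$ everywhere, it inserts a fresh coordinate at the front.
- With $\rho=\pm1$ at position $i$, it moves that coordinate to the front with either sign, leaving a fresh coordinate behind.
- With $\rho=1$ at position 2 and $B$ at position 1, it applies $T_B$ to the first two coordinates.

These operations generate every circuit. Moving a coordinate to the front also records it as the value of a node. Replacing $\rho=\pm1$ by nearby values changes the recorded vector by a small amount in probability, by Lusin's theorem and because every step preserves the normal law.

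Finally, for successive kernels $P_1,\dots,P_d$, the recorded law is determined by the integrals $\int P_1(f_1P_2(f_2\cdots P_df_d))\,d\gamma_2$ with bounded $f_i$. These are continuous under strong limits. □

## 5.2. Velocities of circuits

Let $\mathcal B$ be the set of $C^2$ functions on $\mathbb R^k$ whose values, gradients and Hessians are bounded in norm by one. A vector field $\xi\in L^2(\gamma_k;\mathbb R^k)$ is a **velocity** if there are realizable kernels $P_\varepsilon$, $\varepsilon\in\mathbb R\setminus\{0\}$, with

$$\sup_{f\in\mathcal B}\big\|(P_\varepsilon f-f)/\varepsilon-\xi\cdot\nabla f\big\|_1\longrightarrow0\qquad(\varepsilon\to0).\tag{5.1}$$

**Lemma 5.3.**

(i) The velocities form a closed linear space.

(ii) They are preserved by adding idle coordinates, by orthogonal changes of variables, and by averaging over some coordinates while dropping the corresponding components.

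(iii) If a smooth velocity has a complete flow $\phi_t$ preserving $\gamma_k$, then every $\phi_t$ is realizable.

*Proof.* Closedness follows by a diagonal choice of kernels, and scalar multiples by rescaling $\varepsilon$. For sums, use

$$P_\varepsilon P'_\varepsilon f-f=P_\varepsilon(P'_\varepsilon f-f)+(P_\varepsilon f-f).$$

Here $P_\varepsilon$ tends strongly to the identity. The convergence is uniform on $\{\xi'\cdot\nabla f:f\in\mathcal B\}$, because this set is relatively compact in $L^1$ by the Arzelà–Ascoli theorem. For (ii), perform the same operations on the kernels.

For (iii), let $f\in C_c^\infty$ and $f_s=f\circ\phi_s$. For $|s|\le|t|$ these functions lie in a fixed multiple of $\mathcal B$, and $\|P_\varepsilon f_s-f_{s+\varepsilon}\|_1=o(\varepsilon)$ uniformly. A telescoping sum gives $P_{t/n}^nf\to f_t$. □

**Lemma 5.4.** Write $\mu_C=\sum_{j\ge0}a_j\mathrm{He}_{j+1}$ and put $\alpha=\sum_{j\ge0}a_j\mathrm{He}_j$. Then $\xi(x_1,x_2)=(x_2\alpha(x_1),-\mu_C(x_1))$ is a velocity.

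*Proof.* The expansion exists because $\mu_C$ is centred and square-integrable, and $\|\alpha\|_2\le\|\mu_C\|_2$.

Start from $(V,N)\sim\gamma_2$, append $V'$, and form $(Z,E)=T_C^{-1}(V,V')$. Thus $V=v_C(Z,E)$. Rotate $(E,N)$ to

$$(E_\varepsilon,N_\varepsilon)=(E\cos\varepsilon+N\sin\varepsilon,\ N\cos\varepsilon-E\sin\varepsilon).$$

Apply $T_C$ to $(Z,E_\varepsilon)$ and drop its second output. This circuit $P_\varepsilon$ returns $(V_\varepsilon,N_\varepsilon)$ with $V_\varepsilon=v_C(Z,E_\varepsilon)$.

Since $c>0$, the increasing function $v_C(z,\cdot)$ is locally absolutely continuous. By Gaussian integration by parts, its derivative $\dot v\ge0$ satisfies $\mathbb E\,\dot v(Z,E)=\mathbb E[EV]\le1$. Furthermore,

$$V_\varepsilon-V=\int_0^\varepsilon\dot v(Z,E_s)N_s\,ds.$$

The integrand is continuous in $s$ as an element of $L^1$, because rotations act continuously on $L^1$. Hence the displacement $\Delta=(V_\varepsilon-V,N_\varepsilon-N)$ satisfies $\Delta/\varepsilon\to(\dot v(Z,E)N,-E)$ in $L^1$.

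For $f\in\mathcal B$, the first-order Taylor remainder is at most $2\min(|\Delta|,|\Delta|^2)$. Its mean is $o(\varepsilon)$ by uniform integrability. So (5.1) holds for the field $(x_2\tilde\alpha(x_1),-\mu_C(x_1))$, where $\tilde\alpha(V)=\mathbb E[\dot v(Z,E)\mid V]$.

If $g'\in C_c^\infty$, integration by parts gives

$$\mathbb E[\tilde\alpha(V)g'(V)]=\mathbb E[E\,g(V)]=\mathbb E[\mu_C(V)g(V)]=\mathbb E[\alpha(V)g'(V)].$$

Therefore $\tilde\alpha=\alpha$. □

**Lemma 5.5.** In uniform coordinates, let $\Gamma$ be a smooth function with compact support in $(0,1)^2$. If $\mu_C$ is not odd, the Hamiltonian flow of $(-\partial_2\Gamma,\partial_1\Gamma)$ is realizable. If $\mu_C$ is not linear, this holds whenever $\Gamma(\mathbf u)=\Gamma(\mathbf 1-\mathbf u)$.

*Proof.* For a homogeneous polynomial $p$ of degree $r$, let $[p]$ be its projection on $\mathcal H_r$, that is, its Wick ordering. For $a,b,c\in\mathbb R^k$ define the field

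$$\zeta_j(c,a,b)=\big[(c\cdot x)^j(b\cdot x)\big]\,a-\big[(c\cdot x)^j(a\cdot x)\big]\,b.$$

The velocity of Lemma 5.4 is $\sum_ja_j\zeta_j(e_1,e_1,e_2)$.

Every linear contraction $A:\mathbb R^k\to\mathbb R^l$ is an isometry followed by a coordinate projection. Averaging a Wick product over the dropped coordinates projects each of its factors ([8, Chapter 4]). Hence Lemma 5.3(ii) gives a bounded linear map that preserves velocities and sends

$$\zeta_j(c,a,b)\longmapsto\zeta_j(Ac,Aa,Ab).\tag{5.2}$$

For a single $\zeta_j$, homogeneity allows any linear map $A$.

Take $A=\rho\,\mathrm{Id}$ and use Lemma 2.3(i). If $a_j\ne0$, we find that $\zeta_j(e_1,e_1,e_2)$ is a velocity, and then so is every $\zeta_j(a,a,b)$. The coefficient of $s$ in

$$\zeta_j(e_3+se_1,\,e_3+se_1,\,e_2)-\zeta_j(e_3+se_2,\,e_3+se_2,\,e_1)$$

is $(j+2)\,\zeta_j(e_3,e_1,e_2)$. Thus $\zeta_j(e_3,e_1,e_2)=\mathrm{He}_j(x_3)(x_2e_1-x_1e_2)$ is a velocity.

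Let $\mathcal A$ be the space of polynomials $\theta$ for which $\theta(x_3)(x_2e_1-x_1e_2)$ is a velocity. It contains $1$ and every $\mathrm{He}_j$ with $a_j\neq0$. By (5.2) with $A=\rho\,\mathrm{Id}$, it is spanned by Hermite polynomials. Moreover, $\theta\in\mathcal A$ if and only if the rotations of $(x_1,x_2)$ through the angles $t\theta(x_3)$, $t\in\mathbb R$, are realizable. One direction is Lemma 5.3(iii), and the other is Taylor's formula.

Let $\theta,\theta'\in\mathcal A$, both evaluated at a fourth coordinate. Let $\Omega$ and $\Omega'$ generate the rotations of the $(1,2)$ and $(2,3)$ planes. With $s=\sqrt{t/n}$, pointwise,

$$\big(e^{s\theta\Omega}e^{s\theta'\Omega'}e^{-s\theta\Omega}e^{-s\theta'\Omega'}\big)^n\longrightarrow e^{t\theta\theta'(\Omega\Omega'-\Omega'\Omega)}.$$

All these maps preserve $\gamma_4$, so the convergence is strong. The limit rotates the $(1,3)$ plane through $\pm t\theta\theta'$, and replacing $\theta$ by $-\theta$ gives the opposite angle. Hence $\mathcal A$ is an algebra. By Lemma 2.3(ii), it contains all even polynomials if $\mu_C$ is not linear, and all polynomials if $\mu_C$ is not odd.

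For a function $p$ on $\mathbb R^2$, put $\xi_p=(x_2p-\partial_2p,\ \partial_1p-x_1p)$. If $p=\mathrm{He}_j(a\cdot x)$ with $|a|=1$, then $\xi_p=\zeta_j(a,a,a^\perp)$, where $a^\perp$ is $a$ rotated by a quarter turn. By (5.2), $\xi_p$ is therefore a velocity for every even polynomial $p$, respectively for every polynomial.

The map $p\mapsto\xi_p$ is bounded from the Sobolev space $W^{1,2}(\gamma_2)$ to $L^2$, and Hermite expansions converge in that space. So the conclusion extends to even, respectively arbitrary, $p\in C_c^\infty$. In uniform coordinates, $\xi_p$ is the Hamiltonian field of $\Gamma=p(x)\varphi(x_1)\varphi(x_2)$. Lemma 5.3(iii) completes the proof. □

## 5.3. Proof of Theorem 5.1

We work in the unit square, and call $\mathbf u\mapsto\mathbf 1-\mathbf u$ the mirror map.

**Step 1: half-turns.** Consider a rectangle, given by $|x|\le a$ and $|y|\le b$ in coordinates centred at its midpoint. The Hamiltonian $\Gamma_0=((x/a)^{2r}+(y/b)^{2r})^{1/r}$ is even and homogeneous of degree two. Its orbits thus have a common period, and half a period sends $(x,y)$ to $(-x,-y)$.

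Take $\Gamma=\chi(\Gamma_0)$, where $\chi$ is smooth, is constant near zero, vanishes on $[1-\delta,\infty)$, and has derivative one on $[\delta,1-2\delta]$. As $\delta\to0$ and $r\to\infty$, the half-period maps converge in measure to the half-turn of the rectangle, extended by the identity.

By Lemma 5.5, every half-turn is realizable in case (ii). In case (i) we obtain the half-turn of a centred rectangle. We also obtain the simultaneous half-turns of a rectangle and its mirror image, when they do not overlap.

**Step 2: permutations.** Divide the square into $n\times n$ cells, with $n\ge3$ odd. Number them by going up the first column, down the second, and so on. The mirror image of cell $i$ is cell $n^2+1-i$.

A half-turn of two consecutive cells exchanges them. So in case (ii), every permutation of the cells is induced by a realizable map. In case (i) we can exchange two consecutive cells before the central cell, together with their mirror images. We can also exchange the two cells next to the central cell in the numbering, by a half-turn of these three cells. These moves generate all permutations that commute with the mirror map.

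**Step 3: sorting.** Choose points $y_1,\dots,y_{n^2}\in[0,1]^d$, without ties in any coordinate, whose empirical law tends to the target copula as $n\to\infty$. In case (i), choose them with $y_{n^2+1-i}=\mathbf 1-y_i$.

Let $\pi_l(i)$ be the rank of $y_i$ in coordinate $l$, and let $\pi_0$ be the identity. In case (i) each $\pi_l$ commutes with the mirror map. By Step 2 there are realizable maps $S_l$ inducing $\pi_l\pi_{l-1}^{-1}$.

A point that starts in cell $i$ lies in cell $\pi_l(i)$ after the $l$-th map. Its first coordinate is then within $1/n$ of $\pi_l(i)/n^2$. This number is within $o(1)$ of $y_{i,l}$, uniformly in $i$, because the empirical margins tend to the uniform law. By Lemma 5.2, the target is a weak limit of margins of D-vines.

**Step 4: total variation.** Attach a leaf to each of the $d$ recorded nodes, using the Gaussian copula with correlation $1-1/m$. Lemma 4.3 shows that the laws of these leaves approximate the target in total variation. □

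# 6 Conclusion and future work

Under Assumption 3.1, the closure of the margins of $\mathcal F$-networks depends on only two properties of the pair-copulas: whether they are all Gaussian, and whether they are all radially symmetric. No compactly parametrized family can therefore supply the conditional margins of non-Gaussian $\mathcal F$-networks on all graphs. This supports the choice in [7] and [5] to restrict the graph. With unobserved nodes, Gaussian pair-copulas and one Clayton, Gumbel or Joe copula with $\tau>0$, that restriction costs no approximation power.

We leave three questions open.

- The proofs give no bound on the number of nodes or parents. How must these grow with the accuracy?
- Condition (A2) is used only in Proposition 4.5. Can it be removed?
- The condition on $\mu_C$ is sufficient. Does the full trichotomy hold for restricted PCBNs, even without Gaussian pair-copulas?

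# Bibliography

[1] A. Bauer and C. Czado. "Pair-copula Bayesian networks". In: *Journal of Computational and Graphical Statistics* 25 (2016), pp. 1248–1271.

[2] A. Bauer, C. Czado and T. Klein. "Pair-copula constructions for non-Gaussian DAG models". In: *Canadian Journal of Statistics* 40 (2012), pp. 86–109.

[3] Y. Brenier and W. Gangbo. "$L^p$ approximation of maps by diffeomorphisms". In: *Calculus of Variations and Partial Differential Equations* 16 (2003), pp. 147–164.

[4] P. R. Chernoff. "Note on product formulas for operator semigroups". In: *Journal of Functional Analysis* 2 (1968), pp. 238–242.

[5] A. Derumigny, N. Horsman and D. Kurowicka. *Restrictions of PCBNs for integration-free computations*. arXiv:2510.03518, 2025.

[6] A. M. Hanea, D. Kurowicka and R. Cooke. "Hybrid method for quantifying and analyzing Bayesian belief nets". In: *Quality and Reliability Engineering International* 22 (2006), pp. 709–729.

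[7] N. Horsman. *On the restrictions of Pair-Copula Bayesian Networks for integration-free computations*. MSc thesis, Delft University of Technology, 2023.

[8] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[9] H. Joe. *Dependence Modeling with Copulas*. Chapman & Hall/CRC, 2014.

[10] M. A. Khaled and R. Kohn. *On approximating copulas by finite mixtures*. arXiv:1705.10440, 2017.

[11] D. Kurowicka and R. Cooke. "Distribution-free continuous Bayesian belief nets". In: *Modern Statistical and Mathematical Methods in Reliability* (2005), pp. 309–322.

[12] S. Lloyd and S. L. Braunstein. "Quantum computation over continuous variables". In: *Physical Review Letters* 82 (1999), pp. 1784–1787.

[13] T. Mroz, S. Fuchs and W. Trutschnig. *How simplifying and flexible is the simplifying assumption in pair-copula constructions – analytic answers in dimension three and a glimpse beyond*. arXiv:2006.06542, 2020.

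[14] O. Shayevitz and M. Feder. "Optimal feedback communication via posterior matching". In: *IEEE Transactions on Information Theory* 57 (2011), pp. 1186–1222.

[15] J. Stöber, H. Joe and C. Czado. "Simplified pair copula constructions – limitations and extensions". In: *Journal of Multivariate Analysis* 119 (2013), pp. 101–118.

[16] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

# A Standard families

The formulas for the families can be found in [9]. All of them are exchangeable. The Frank and Student copulas are radially symmetric. The Clayton, Gumbel and Joe copulas with $\tau>0$ are not, since they have tail dependence in only one corner.

## A.1. Assumption 3.1

For Gaussian and Student copulas with $\rho\ne0$, the conditional laws on the original scale form a smooth location–scale model with location $\rho x$ and finite Fisher information. This gives (A1) and (A2).

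The other four families with $\tau>0$ have the form $\psi(g(u)+g(v))$. Here $\psi$ is the Laplace transform of a non-constant positive variable, and $g=\psi^{-1}$. The functions $-\psi'$ and $\psi''$ are decreasing and strictly log-convex. Hence

$$h_C(t\mid z)=\frac{\psi'(g(z)+g(t))}{\psi'(g(z))}$$

is strictly decreasing in $z$. This gives (A1) and identifiability. The score is

$$\partial_u\log c(u,v)=g'(u)\,(\log\psi'')'\big(g(u)+g(v)\big)+\frac{g''(u)}{g'(u)}.$$

As $(\log\psi'')'$ is negative and strictly increasing, the score is non-constant in $v$. It is also bounded in $v$, locally uniformly in $u$. Dominated convergence gives (A2).

## A.2. The function $\mu_C$

Let $I=\varphi\circ\Phi^{-1}$. This function is strictly concave and symmetric about $\frac12$, and $I(t)\sim t\sqrt{2\log(1/t)}$ as $t\to0$. Conditioning on $Z$ in the definition of $\mu_C$ gives

$$\Psi(t):=-\int_{-\infty}^{\Phi^{-1}(t)}\mu_C(v)\varphi(v)\,dv=\int_0^1I\big(h_C(t\mid z)\big)\,dz.$$

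If $\mu_C$ is linear, then $\Psi/I$ is constant. If $\mu_C$ is odd, then $\Psi(t)=\Psi(1-t)$.

**Frank.** Jensen's inequality gives $\Psi<I$ on $(0,1)$. The density is bounded by some $\lambda\ge1$, so $h_C(t\mid z)\le\lambda t$. For small $t$, concavity gives $\Psi(t)\ge I(\lambda t)/\lambda\sim I(t)$. Thus $\Psi/I$ is not constant, and $\mu_C$ is not linear.

**Clayton, Gumbel and Joe.** We compare the two corners. For the upper corner we pass to the survival copula, which replaces $\Psi(t)$ by $\Psi(1-t)$.

At the tail-dependent corner, $C(\lambda t,t)/t$ tends to $(1+\lambda^{-\theta})^{-1/\theta}$ for Clayton, and to $1+\lambda-(1+\lambda^\theta)^{1/\theta}$ for Gumbel and Joe. Both limits tend to one as $\lambda\to\infty$. Splitting the integral at $z=\lambda t$ and using concavity gives

$$\Psi(t)\le\lambda t+I\big(t-C(\lambda t,t)\big).$$

Hence $\Psi/I\to0$ at this corner.

At the other corner, $C(\sqrt t,t)=o(t)$. For Clayton and Joe the density is bounded near that corner, and for Gumbel the value is $t^{(1+2^{-\theta})^{1/\theta}}$. Since $h_C(t\mid z)$ decreases in $z$ and integrates to $t$, it is at most $\sqrt t$ for $z\ge\sqrt t$. By concavity,

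$$\Psi(t)\ge\big(t-C(\sqrt t,t)\big)\frac{I(\sqrt t)}{\sqrt t}\sim\frac{I(t)}{\sqrt2}.$$

The two corners behave differently, so $\mu_C$ is not odd.
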